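\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,mathrsfs,dsfont}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\ind}{\mathds{1}}

\begin{document}

\title[Divergence estimates in copula models]{An elementary proof of the
limit theorem for divergence estimates in semiparametric copula models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Bouzebda and Keziou on the
existence, strong consistency and asymptotic normality of dual
$\phi$-divergence estimates of a copula parameter. One exponential moment
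of the binomial law replaces the limit theory of rank statistics and of
empirical copulas. The bounded variation condition of the original
theorem is not needed.
\end{abstract}

\maketitle

\section{Introduction and motivations}

\noindent In a semiparametric copula model, the dependence between the
coordinates of a random vector is described by a finite dimensional
parameter, while the margins are left free. The parameter is usually
estimated by maximizing a criterion evaluated at the normalized ranks, as
in the pseudo-likelihood method; see \citet{GGR} and \citet{Ts}.
\citet{BK} embedded this method in a family of criteria obtained from
$\phi$-divergences by duality. Their main result (Theorem 3.1 there)
states that, almost surely for large $n$, the criterion has a local
maximum within distance $n^{-1/3}$ of the true parameter, and that this
estimate is asymptotically normal.

\vskip7pt\noindent Their proof draws on three limit theorems. The first is
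the law of the iterated logarithm for empirical copulas of \citet{De},
which is carried over to the score by integration by parts under a bounded
variation condition. The second is the strong law for rank statistics of
\citet{GGR}. The third is the central limit theorem of \citet{RSZ}, which
in turn rests on weighted bounds for the empirical process and on linear
bounds for the empirical distribution function.

\vskip7pt\noindent Other approaches to rank statistics are available.
\citet{Ak} and \citet{DR} gave simple proofs of asymptotic normality for
univariate linear rank statistics. In the multivariate case, \citet{RWZ}
treat bounded scores, and \citet{BBV} treat unbounded bivariate scores
under second order conditions on the copula. \citet{OHN} study the
pseudo-likelihood estimate under power bounds on the score. These results
concern convergence in law or in probability, so they do not give the
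almost sure assertion of the theorem.

\vskip7pt\noindent The present proof uses none of the above results.
Given one observation, each of its ranks is one plus a binomial variable.
From the exponential moment of this variable we derive a pointwise bound,
(\ref{key}) below, for the error made in evaluating the score at the
ranks. The bound holds for all parameter values at once, and it serves
twice. It reduces the almost sure assertion to the case of known margins,
so that the first two limit theorems are no longer required. It also
reduces asymptotic normality to a variance computation for a bounded
kernel. The only limit theorems we quote are the Borel--Cantelli lemma and
the strong laws and central limit theorem for independent variables.

\vskip7pt\noindent Several ingredients are classical. Conditioning on one
observation to study its rank is the method of \citet{Ha}. The
linearization of the score goes back to \citet{CS}, its localization to a
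central cube follows \citet{RSZ}, and the variance computation is that of
\citet{Ho}. Balls of radius $n^{-1/3}$ were used by \citet{QL} before
\citet{BK}. What we add is Lemma \ref{lem1} and the reduction it permits.
The estimates are recalled in \S\ref{sec2} and the theorem is stated in
\S\ref{sec3}. The Appendix contains the complete proof.

\section{The inference procedure}\label{sec2}

\noindent Let $(X_{1k},\ldots,X_{dk})$, $k\geq1$, be independent and
identically distributed, with continuous margins $F_1,\ldots,F_d$ and
copula $C:=C_{\theta_T}$. Here $\{C_\theta;\,\theta\in\Theta\}$,
$\Theta\subset\mathbf{R}^p$, is a family of copulas with densities
$c_\theta$ on $I:=(0,1)^d$, and $\theta_T$ is the true parameter. Define
the vectors $U_k$ and $V_k$, $k\leq n$, by
\[
U_{ik}:=F_i(X_{ik}),\qquad
V_{ik}:=\frac1{n+1}\sum_{l=1}^n\ind_{\{U_{il}\leq U_{ik}\}},
\qquad i=1,\ldots,d.
\]
The $U_k$ are independent with law $C$. We discard the null event on which
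some $U_k\notin I$ or some coordinate has ties. The $V_k$ are then the
normalized ranks of the data. Their empirical distribution is the
empirical copula $C_n$.

\vskip7pt\noindent Let $\phi$ be the differentiable convex function
defining the divergence, and put
\[
K_1(\theta,u):=\phi'\Big(\frac1{c_\theta(u)}\Big),\qquad
K_2(\theta,u):=\frac{K_1(\theta,u)}{c_\theta(u)}
-\phi\Big(\frac1{c_\theta(u)}\Big).
\]
As in \citet{BK}, these expressions are taken to be well defined; in
particular $c_{\theta_T}>0$. The enlarged parameter space $\Theta_e$
consists of the $\theta\in\mathbf{R}^p$ for which $K_1(\theta,\cdot)$ is
Lebesgue integrable on $I$. For $\theta\notin\Theta$, the function
$c_\theta$ need not be a density. The criterion to be maximized is
\[
L_n(\theta):=\int_I m(\theta,u)\,dC_n(u)=\frac1n\sum_{k=1}^n m(\theta,V_k),
\]
where
\[
m(\theta,u):=\int_I K_1(\theta,v)\,dv-K_2(\theta,u).
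\]
For $\phi(x)=-\log x+x-1$ and $\theta\in\Theta$ one finds
$m=\log c_\theta$, which gives the pseudo-likelihood.

\section{The limiting behavior of the estimates}\label{sec3}

\noindent Dots denote derivatives in $\theta$, understood as total
derivatives as in Taylor's formula. We write $\partial_i$ for
$\partial/\partial u_i$. Bounds on vectors and arrays are meant entry by
entry.

\begin{definition}\label{def}
All functions in this definition are positive on $(0,1)$ and symmetric
about $1/2$.
\begin{enumerate}
\item[(i)] $\mathscr{Q}$ is the class of continuous $q$, nondecreasing on
$(0,1/2]$, with $\int_0^1q^{-2}(t)\,dt<\infty$.
\item[(ii)] $\mathscr{R}$ is the class of reproducing u-shaped functions:
$r$ is nonincreasing on $(0,1/2]$ and, for each small $\beta>0$, there is
$M_\beta$ with $r(\beta t)\leq M_\beta\,r(t)$ on $(0,1/2]$.
\end{enumerate}
\end{definition}

\noindent The following are the first three conditions of \citet{BK}. The
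bounds are to hold for all $\theta$ in a neighborhood
$N(\theta_T)\subset\Theta_e$ of $\theta_T$ in $\mathbf{R}^p$. The point
$\theta_T$ may lie on the boundary of $\Theta$.
\begin{enumerate}
\item[(C.1)] $|\dot K_1|$ and $|\ddot K_1|$ are bounded by a Lebesgue
integrable function of $u$.
\item[(C.2)] $\dot m(\theta,\cdot)$ is continuously differentiable on $I$.
There are $r_i,\widetilde r_i\in\mathscr{R}$ and $q_i\in\mathscr{Q}$ such
that the functions
\[
R(u):=\prod_{j=1}^d r_j(u_j),\qquad
R_i(u):=\widetilde r_i(u_i)\prod_{j\neq i}r_j(u_j)
\]
satisfy $\int_IR^2\,dC<\infty$, $\int_Iq_i(u_i)R_i(u)\,dC(u)<\infty$, and
\begin{enumerate}
\item[(i)] $|\dot m|\leq R$ and $|\partial_i\dot m|\leq R_i$;
\item[(ii)] $|\partial^3K_2/\partial\theta^3|\leq R$;
\item[(iii)] $|m|\leq R$ and $|\partial_im|\leq R_i$;
\item[(iv)] $|\dot m|^2\leq R$ and $|\ddot m|\leq R$.
\end{enumerate}
\item[(C.3)] The matrix $S:=-\int_I\ddot m(\theta_T,u)\,dC(u)$ is
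invertible.
\end{enumerate}
Their fourth condition, (C.4), asks that $\dot m(\theta_T,\cdot)$ have
bounded variation. We prove their theorem without it.

\begin{theorem}\label{thm}
Suppose that \textup{(C.1)--(C.3)} are satisfied, and let
$B_n:=\{\theta\in\Theta_e:\|\theta-\theta_T\|\leq n^{-1/3}\}$.
\begin{enumerate}
\item Almost surely, for all large $n$, $L_n$ attains its maximum over
$B_n$, and every maximizer $\widehat\theta_n$ is interior to $B_n$. In
particular, $\widehat\theta_n$ is strongly consistent and
\[
\int_I\dot m(\widehat\theta_n,u)\,dC_n(u)=0.
\]
\item For any measurable choice of $\widehat\theta_n$,
\[
\sqrt n\,(\widehat\theta_n-\theta_T)\stackrel{d}{\longrightarrow}
\mathcal{N}(0,S^{-1}MS^{-1}),
\]
where
\[
M:=\mathbf{Var}\Big[\dot m(\theta_T,U_1)+\sum_{i=1}^d\int_I
\big(\ind_{\{U_{i1}\leq u_i\}}-u_i\big)\,
\partial_i\dot m(\theta_T,u)\,dC(u)\Big].
\]
\end{enumerate}
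\end{theorem}

\noindent The proof is given in the Appendix.

\begin{remark}
The maximum in part (1) is taken over $B_n$, as in the proof of
\citet{BK}; the conditions say nothing about distant values of $\theta$.
Our proof of part (2) applies to every consistent sequence of roots of
$\dot L_n$, hence also to a maximizer over $\Theta_e$ whenever it is
consistent.
\end{remark}

\begin{remark}
In \citet{BK}, u-shaped functions are said to increase on $(0,1/2]$. The
examples given there, $r(t)=\varrho[t(1-t)]^{-\varsigma}$, show that this
is a misprint. The literal reading is covered as well: such functions are
bounded, so they can be replaced by constants in (C.2).
\end{remark}

\begin{remark}
Removing (C.4) enlarges the scope of the theorem. For the
pseudo-likelihood in the bivariate Gaussian copula model, $m$ is a
quadratic polynomial in the normal quantiles of $u_1$ and $u_2$. The score
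has unbounded variation. However, (C.1)--(C.3) hold, with $r_i$,
$\widetilde r_i$ and $q_i$ equal to constant multiples of the powers
$-1/10$, $-11/10$ and $2/5$ of $t(1-t)$.
\end{remark}

\section{Concluding remarks}

\noindent We have derived both parts of the theorem from one comparison
between an observation and its ranks. The two lemmas below use no
smoothness of the copula and no special property of the criterion, so they
apply to other estimating equations based on ranks. We have not revisited
the tests of independence of \citet{BK}.

\section{Appendix}

\noindent The letter $\kappa$ denotes constants which depend only on $d$,
$p$, $C$ and the functions in (C.2), and which may change from line to
line. Let $\mathscr{G}$ be the class of continuously differentiable
$f:I\to\mathbf{R}$ with $|\partial_if|\leq R_i$ for all $i$. By (C.2.i),
it contains the entries of $\dot m(\theta,\cdot)$ for every
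$\theta\in N(\theta_T)$. Put
\[
\rho(t):=\min(t,1-t),\qquad G(u):=\sum_{i=1}^d\sqrt{\rho(u_i)}\,R_i(u).
\]
We need two consequences of Definition \ref{def}. First,
$t\,q_i^{-2}(t)\leq\int_0^tq_i^{-2}\leq\kappa$ for $t\leq1/2$. Hence
$\sqrt\rho\leq\kappa q_i$, and
\begin{equation}\label{Gint}
\int_IG\,dC<\infty.
\end{equation}
Second, there is $a\geq0$ such that, for $g\in\{R,R_1,\ldots,R_d\}$ and
$z\geq1$,
\begin{equation}\label{poly}
g(v)\leq\kappa z^ag(u)\quad\text{whenever }
\rho(u_i)\leq z\rho(v_i)\text{ for all }i.
\end{equation}
Indeed, fix a small $\beta$ and let
$j:=\lceil\log z/\log(1/\beta)\rceil$. Each factor $r$ of $g$ satisfies
$r(v_i)\leq r(\beta^j\rho(u_i))\leq M_\beta^j\,r(u_i)$.

\begin{lemma}\label{lem1}
With $\nu:=n+1$ and $k\leq n$, let
\[
Z_k:=1+\max_{i\leq d}\frac{\nu|V_{ik}-U_{ik}|}{\sqrt{1+\nu\rho(U_{ik})}},
\qquad
\tau_n:=\max_{i\leq d,\,k\leq n}\sqrt{1+\frac1{\nu\rho(U_{ik})}}.
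\]
\begin{enumerate}
\item[(a)] We have $\E(e^{Z_k}\mid U_k)\leq\kappa$ and $\tau_n=O_P(1)$.
Almost surely, $\max_{k\leq n}Z_k$ and $\tau_n$ are $O(\log n)$.
\item[(b)] We have $\sqrt n\,|V_{ik}-U_{ik}|\leq Z_k$ and, with $b:=2a+1$,
\begin{align}
R(V_k)&\leq\kappa Z_k^b\,R(U_k),\label{env}\\
\sup_{f\in\mathscr{G}}\sqrt n\,|f(V_k)-f(U_k)|
&\leq\kappa\tau_nZ_k^b\,G(U_k).\label{key}
\end{align}
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem1}.} (a) Condition on $U_k$, and
write $t:=U_{ik}$ and $\sigma:=\sqrt{1+\nu\rho(t)}\geq1$. Then
$\nu V_{ik}=1+Y$, where $Y$ is binomial $(n-1,t)$, so that
\[
\nu(V_{ik}-t)=(Y-\E Y)+(1-2t).
\]
Since $e^x\leq1+x+x^2$ for $|x|\leq1$,
\[
\E\,e^{\pm(Y-\E Y)/\sigma}\leq
\Big(1+\frac{t(1-t)}{\sigma^2}\Big)^{n-1}\leq e.
\]
Summing over the two signs and over $i$ gives
$\E(e^{Z_k}\mid U_k)\leq2de^3$. Hence
$\Prob(\max_kZ_k>3\log n)\leq\kappa n^{-2}$, and the Borel--Cantelli lemma
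applies.

Next, $\Prob(\rho(U_{ik})<s)\leq2s$. A union bound gives
$\Prob(\tau_n^2>1+x)\leq2d/x$. By the Borel--Cantelli lemma, almost surely
$\rho(U_{ik})\geq1/(k\log^2k)$ for all large $k$, so $\tau_n=O(\log n)$.

\vskip5pt\noindent(b) By the definitions of $Z_k$ and $\tau_n$,
\begin{equation}\label{dist}
\sqrt n\,|V_{ik}-U_{ik}|\leq Z_k\sqrt{\rho(U_{ik})+1/\nu}
\leq Z_k\min\big\{1,\tau_n\sqrt{\rho(U_{ik})}\big\}.
\end{equation}
Put $x:=\nu\rho(U_{ik})$ and $y:=\nu\rho(V_{ik})$. Ranks lie between $1$
and $n$, so $y\geq1$. As $\rho$ is $1$-Lipschitz,
\[
x-y\leq Z_k\sqrt{1+x}\leq\tfrac12(Z_k^2+1+x),
\]
whence $x\leq2y+1+Z_k^2\leq4Z_k^2y$. Since $\rho$ is concave, it follows
that $\rho(U_{ik})\leq4Z_k^2\rho(v_i)$ for every $v$ on the segment from
$U_k$ to $V_k$. On this segment, (\ref{poly}) therefore gives
\[
R(v)\leq\kappa Z_k^{2a}R(U_k),\qquad
|\partial_if(v)|\leq R_i(v)\leq\kappa Z_k^{2a}R_i(U_k).
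\]
The first bound implies (\ref{env}). The second, with (\ref{dist}) and the
mean value theorem, implies (\ref{key}).\hfill$\blacksquare$

\begin{lemma}\label{lem2}
For $f\in\mathscr{G}$, let
\[
w(u,v):=\sum_{i=1}^d\big(\ind_{\{v_i\leq u_i\}}-u_i\big)\partial_if(u),
\qquad W(v):=\int_Iw(u,v)\,dC(u).
\]
Then $W(U_1)$ is centered and square integrable, and
\[
\frac1{\sqrt n}\sum_{k=1}^n\big\{f(V_k)-f(U_k)-W(U_k)\big\}=o_P(1).
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem2}.} For a Borel set $A\subset I$,
put $W_A(v):=\int_Aw(u,v)\,dC(u)$ and
\[
\Delta_n(A):=\frac1{\sqrt n}\sum_{k=1}^n
\big\{[f(V_k)-f(U_k)]\ind_A(U_k)-W_A(U_k)\big\}.
\]
The $i$th term of $w(u,U_1)$ is centered, with $L^2$ norm at most
$\sqrt{\rho(u_i)}R_i(u)$. By (\ref{Gint}), Minkowski's integral inequality
and Fubini's theorem, $W_A(U_1)$ is almost surely defined and centered,
with $L^2$ norm at most $\int_AG\,dC$. Combining this with (\ref{key}),
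$\E(Z_k^b\mid U_k)\leq\kappa$ and $\tau_n\geq1$, we get
\begin{equation}\label{tail}
\E\big[|\Delta_n(A)|/\tau_n\big]\leq\kappa\int_AG\,dC.
\end{equation}

Now let $Q:=[\varepsilon,1-\varepsilon]^d$. We show that
$\Delta_n(Q)=o_P(1)$. By the definition of $V_k$,
\[
V_{ik}-U_{ik}=\frac1n\sum_{l=1}^n
\big(\ind_{\{U_{il}\leq U_{ik}\}}-U_{ik}\big)-\frac{V_{ik}}n.
\]
By Lemma \ref{lem1}, $\max_k\|V_k-U_k\|\to0$ almost surely. The gradient
of $f$ is bounded and uniformly continuous on a neighborhood of $Q$. So
the mean value theorem gives, almost surely and uniformly over the
$k\leq n$ with $U_k\in Q$,
\[
f(V_k)-f(U_k)=\frac1n\sum_{l=1}^nw(U_k,U_l)
+o(1)\frac{Z_k}{\sqrt n}+O\Big(\frac1n\Big).
\]
Since $\E Z_k\leq\kappa$, we have $n^{-1}\sum_kZ_k=O_P(1)$. Therefore
\[
\Delta_n(Q)=n^{-3/2}\sum_{k,l=1}^n\xi(U_k,U_l)+o_P(1),\qquad
\xi(u,v):=\ind_Q(u)w(u,v)-W_Q(v).
\]
The kernel $\xi$ is bounded, and its integral against $C$ in either
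variable is zero. Thus $\E[\xi(U_k,U_l)\xi(U_{k'},U_{l'})]=0$ if some
index occurs exactly once among $k,l,k',l'$. At most $3n^2$ quadruples
remain, so the double sum is $O_P(n)$ and $\Delta_n(Q)=o_P(1)$.

Finally, $\Delta_n(I)=\Delta_n(Q)+\Delta_n(I\setminus Q)$. By (\ref{tail})
and Markov's inequality, for each $\delta>0$,
\[
\limsup_{n\to\infty}\Prob\big(|\Delta_n(I)|>2\delta\tau_n\big)
\leq\frac\kappa\delta\int_{I\setminus Q}G\,dC.
\]
The right side tends to zero with $\varepsilon$. Hence
$\Delta_n(I)=\tau_n\,o_P(1)=o_P(1)$.\hfill$\blacksquare$

\vskip9pt\noindent\textbf{Proof of Theorem \ref{thm}.} We begin with two
deterministic facts. Write $\psi:=\dot m(\theta_T,\cdot)$ and
$H:=\ddot m(\theta_T,\cdot)$. The first fact is the expansion
\begin{equation}\label{taylor}
\|\dot m(\theta_T+h,u)-\psi(u)-H(u)h\|\leq\eta(h)\,\|h\|\,R(u),
\qquad u\in I,
\end{equation}
where $\eta(h)\to0$ as $h\to0$. Indeed, the term $K_2$ of $m$ leaves a
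remainder of at most $\kappa\|h\|^2R(u)$, by (C.2.ii). The term $\int K_1$
does not depend on $u$, and leaves a remainder $o(\|h\|)$ by (C.1) and
dominated convergence. As $\inf_IR>0$, (\ref{taylor}) follows. It shows
also that the columns of $H$ are locally uniform limits of difference
quotients of $\dot m$, so $H$ is continuous on $I$.

The second fact is that
\begin{equation}\label{pop}
\E\psi(U_1)=0\quad\text{and}\quad S\text{ is positive definite}.
\end{equation}
This comes from the tangent line inequality behind the dual representation
of divergences; see \citet{Ke} and \citet{LV}. With $x:=1/c_\theta(u)$ and
$y:=1/c_{\theta_T}(u)>0$,
\[
K_1(\theta,u)-c_{\theta_T}(u)K_2(\theta,u)
=\frac{\phi(x)+\phi'(x)(y-x)}y\leq\frac{\phi(y)}y,
\]
with equality at $\theta=\theta_T$. Integrating in $u$, we see that
$L(\theta):=\E m(\theta,U_1)$ is maximal at $\theta_T$. By (C.2.i), $L$
may be differentiated under the expectation, so $\E\psi(U_1)=0$. Then
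(\ref{taylor}) gives
\[
0\geq L(\theta_T+h)-L(\theta_T)=-\tfrac12h^\top Sh+o(\|h\|^2).
\]
The symmetric matrix $S$ is thus positive semidefinite, and (C.3) yields
(\ref{pop}).

\vskip5pt\noindent(1) All statements in this part hold almost surely. By
(\ref{key}), Lemma \ref{lem1}(a) and the strong law for $G(U_k)$,
\[
\sup_{\theta\in N(\theta_T)}
\Big\|\dot L_n(\theta)-\frac1n\sum_{k=1}^n\dot m(\theta,U_k)\Big\|
=O\big(n^{-1/2}(\log n)^{b+1}\big).
\]
The ranks have now disappeared, and we apply (\ref{taylor}) at the
independent points $U_k$. By the strong law, the averages of $H(U_k)$ tend
to $-S$ and those of $R(U_k)$ stay bounded. The $\psi(U_k)$ are centered
with finite variance, and $\sum_kk^{-4/3}<\infty$, so Kolmogorov's
variance criterion gives $\sum_{k\leq n}\psi(U_k)=o(n^{2/3})$.
Consequently
\[
\dot L_n(\theta_T+h)=-Sh+o(n^{-1/3})\quad
\text{uniformly in }\|h\|\leq n^{-1/3}.
\]
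For large $n$, the set $B_n$ is a closed ball inside $N(\theta_T)$, and
the continuous function $L_n$ attains its maximum there. Since $S$ is
positive definite, for large $n$ we also have
$h^\top\dot L_n(\theta_T+h)<0$ whenever $\|h\|=n^{-1/3}$. Thus $L_n$
increases on moving from any boundary point towards the center. Every
maximizer is therefore interior, and $\dot L_n$ vanishes there.

\vskip5pt\noindent(2) By Lemma \ref{lem1} and the continuity of $H$, we
have $H(V_1)\to H(U_1)$ almost surely. By (C.2.iv), (\ref{env}) and Lemma
\ref{lem1}(a),
\[
\E\|H(V_1)\|^2\leq\kappa\,\E R^2(V_1)
\leq\kappa\,\E\big[Z_1^{2b}R^2(U_1)\big]\leq\kappa,
\]
so the convergence holds also in $L^1$. The pairs $(U_k,V_k)$, $k\leq n$,
have the same law. Hence
\[
\frac1n\sum_{k=1}^nH(V_k)=-S+o_P(1),\qquad
\frac1n\sum_{k=1}^nR(V_k)=O_P(1).
\]
Put $h_n:=\widehat\theta_n-\theta_T$, and average (\ref{taylor}) over the
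points $V_k$. By part (1), $h_n\to0$ and, with probability tending to one,
\begin{equation}\label{root}
0=\dot L_n(\widehat\theta_n)=\dot L_n(\theta_T)-Sh_n+o_P(1)\|h_n\|.
\end{equation}
Apply Lemma \ref{lem2} to each entry of $\psi$, and let $W$ be the vector
of the resulting functions. By (\ref{pop}) and the central limit theorem,
\[
\sqrt n\,\dot L_n(\theta_T)
=\frac1{\sqrt n}\sum_{k=1}^n\{\psi(U_k)+W(U_k)\}+o_P(1)
\stackrel{d}{\longrightarrow}\mathcal{N}(0,M).
\]
As $S$ is invertible, (\ref{root}) gives first $h_n=O_P(n^{-1/2})$, and
then
\[
\sqrt n\,h_n=S^{-1}\sqrt n\,\dot L_n(\theta_T)+o_P(1)
\stackrel{d}{\longrightarrow}\mathcal{N}(0,S^{-1}MS^{-1}).
\]
This completes the proof.\hfill$\blacksquare$

\end{document}
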